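# The Monomial Width of Injective Neighborhood Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network can encode a neighborhood by summing a fixed list of monomials over the neighbors' attributes. Mao, Yao and Luo use $dM+1$ monomials for at most $M$ vectors in $\mathbb R^d$. Their sum is injective on sets with distinct first coordinates, and they propose appending monomials to cover the remaining sets. We show what any such completion costs. As $M\to\infty$ with $d\le\log_2M$, the least number of monomials whose sums determine every multiset of at most $M$ vectors in $\mathbb R^d$ lies between $1-o(1)$ and $2+o(1)$ times
$$dM\,(7/4)^{d-1}.$$
The constant 2 is asymptotically sharp along a sequence of dimensions. For fixed $d$, this replaces the known bound $O(M\log^{d-1}M)$ by the optimal order $M$. For nonnegative attributes, we determine the number within a factor of 4 for all $d$ and $M$. For fixed $d$ and $\varepsilon>0$, a linear number of monomials of degree $O(M^{1+\varepsilon})$ suffices.

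## 1 Introduction

A graph neural network (GNN) updates each node from the multiset of its neighbors' attributes. With injective aggregation, combination and readout, it can match the Weisfeiler-Lehman test [2]. For real attributes, the standard injective aggregator is a list of power sums [3, 4].

Mao, Yao and Luo [1] prove that a continuous injective sum over $M$ vectors in $\mathbb R^d$ needs at least $dM$ coordinates. Their fixed transformation consists of $dM+1$ monomials, and it loses information only when first coordinates tie. They propose to resolve ties by appending more monomials. It is natural to ask how many are needed.

The smallest complete lists that we know of have $O(M\log M)$ monomials for $d=2$ [5] and $O_d(M\log^{d-1}M)$ in general [6]. We show that the logarithmic factors are unnecessary, and that an exponential factor in $d$ is unavoidable for large $M$.

This paper makes three contributions. (1) For real attributes and large $M\ge2^d$, we raise the lower bound for monomials from $dM$ to essentially $dM(7/4)^{d-1}$ and match it within a factor $2+o(1)$. (2) For nonnegative attributes, we give bounds within a factor of 4 for all $d$ and $M$. They rule out any list of size polynomial in $d$ and $M$. (3) For fixed $d$, we give a randomized list of linear size and nearly optimal degree.

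## 2 Preliminaries

**Monomial aggregation.** For a finite set $A\subset\mathbb Z_{\ge0}^d$, let
$$f_A(X)=\Big(\sum_{x\in X}x^\alpha\Big)_{\alpha\in A},\qquad x^\alpha=\prod_ix_i^{\alpha_i},\quad 0^0=1.$$
The *monomial width* $W(d,M)$ is the least $|A|$ for which $f_A$ is injective on multisets of at most $M$ points in $\mathbb R^d$. We define $W_+(d,M)$ in the same way for $[0,\infty)^d$, so $W_+\le W$.

**Charges.** A *charge* is a finitely supported integer-valued function $\mu$ on the attribute space. Its *mass* is $\|\mu\|=\sum_x|\mu(x)|$, its *total* is $\sum_x\mu(x)$, and its *moments* are $m_\alpha(\mu)=\sum_x\mu(x)x^\alpha$. The unit charge at $x$ is $\delta_x$. A *slice* of $\mu$ is obtained by fixing one coordinate.

We say that $A$ *annihilates* $\mu$ if $m_\alpha(\mu)=0$ for all $\alpha\in A$. The constant monomial is needed to separate $\emptyset$ from $\{0\}$. Hence $f_A$ is injective exactly when $0\in A$ and $A$ annihilates no nonzero charge of total zero and mass at most $2M$.

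**Types.** An exponent has type 0 if it is zero, type 1 if it is odd, and type 2 if it is even and positive. Thus $\alpha$ has a type $\tau\in\{0,1,2\}^d$. We write $|\tau|=\sum_i\tau_i$, and $A_\tau$ for the members of $A$ of type $\tau$. When working on $[0,\infty)^d$, we instead give every positive exponent type 1.

For $a>0$, put
$$\chi_{1,a}=\mathbf 1_{\{a\}}-\mathbf 1_{\{-a\}},\qquad \chi_{2,a}=\mathbf 1_{\{a\}}+\mathbf 1_{\{-a\}}.$$
If $\tau$ has support $T$ and $a\in(0,\infty)^T$, define
$$\mu^\tau(a)=\sum_x\mu(x)\prod_{i\in T}\chi_{\tau_i,a_i}(x_i).$$
On either domain, every $\alpha$ of type $\tau$ satisfies
$$m_\alpha(\mu)=\sum_a\mu^\tau(a)\prod_{i\in T}a_i^{\alpha_i}.\tag{1}$$
We call $\tau$ *active* for $\mu$ if $\mu^\tau$ is not identically zero. Type $0$ is active exactly when the total is nonzero.

## 3 Methods

### 3.1 Multiset representation

**Theorem 1.** For all $d,M\ge1$,
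$$dM(7/4)^{d-1}-d\,3^d\ \le\ W(d,M)\ \le\ 2dM(7/4)^{d-1}+3^d.$$
The lower bound holds even if injectivity is required only on sets.

For $d\le\log_2M$, both additive terms are $O(M^{-1/5})$ times the main term. All proofs are in the appendix. The proof of Theorem 1 has three steps:

1. Construct charges visible to only one type, so that each type needs its own supply of monomials.
2. Choose exponents so that each monomial of an active type removes one real parameter from the possible collisions.
3. Bound the number of parameters of a charge by a weighted count of its active types.

The base $7/4=1+\frac12+\frac14$ arises because the charges that isolate types 0, 1 and 2 in one coordinate have masses 1, 2 and 4.

For $d=1$, the first $M$ power sums and the constant show that the leading constant of the lower bound is attained. The leading constant of the upper bound cannot be improved uniformly in $d$ either.

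**Theorem 2.** For multisets in $\mathbb R^d$,
$$\limsup_{d\to\infty}\ \liminf_{M\to\infty}\ \frac{W(d,M)}{dM(7/4)^{d-1}}=2.$$

For nonnegative attributes we obtain the order of the width for all $d$ and $M$.

**Theorem 3.** Let $d,M\ge1$. Suppose that $M$ has $\ell$ binary digits and that its binary expansion begins with exactly $j$ ones. Then
$$\sum_{k=1}^{\ell-1}2k\Big\lfloor\frac M{2^k}\Big\rfloor\binom dk+j\binom d\ell\ \le\ W_+(d,M)-1\ \le\ \sum_{k=1}^{\ell-1}k\Big\lfloor\frac{4M}{2^k}\Big\rfloor\binom dk+(2j+1)\binom d\ell .$$
The right side is at most 4 times the left. The lower bound holds even for sets.

For $M\ge2^d$, this gives $W_+=\Theta(dM(3/2)^d)$ with absolute constants. For $M=d$, it gives $W\ge W_+=d^{\Theta(\log d)}$.

The exponents in these upper bounds are chosen by an existence argument and may be large. A longer list can be sampled directly.

**Theorem 4.** Let $0<\varepsilon\le1$ and $L=\lceil(4dM)^{1+\varepsilon}\rceil$. For each nonzero $\tau\in\{0,1,2\}^d$, draw $\lceil10dM/\varepsilon\rceil$ independent uniform exponent vectors of type $\tau$ from $\{0,\dots,2L\}^d$. Let $A$ consist of these vectors and $0$. With probability at least $1-(4dM)^{-dM}$, the map $f_A$ is injective on multisets of at most $M$ points in $\mathbb R^d$.

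Some exponent must be at least $M$. Indeed, by invariance of domain, the $M$-point subsets of the first axis require $M$ distinct positive powers of $x_1$.

### 3.2 Consequences for graph representation

**Fixed transformation.** If $f_A(X)=f_A(Y)$, two nodes with the same attribute and with neighborhoods $X$ and $Y$ receive the same update, whatever the COMBINE function. Our lower bounds therefore apply to every monomial completion of the transformation in [1]. The signed-root normalization used there is a bijection of both domains, so it does not affect them.

The monomials displayed in the appendix of [1] involve at most two coordinates each. These cannot suffice for $d\ge3$ and $M\ge4$, since they do not separate the even vertices of $\{0,1\}^3$ from the odd ones. The existence theorem of [1] is nevertheless correct.

**Polynomial transformations.** A polynomial transformation is a linear image of the monomials that occur in it. If its sum is injective on multisets of at most $M$ points in $\mathbb R^d$, it must contain at least $W(d,M)$ distinct monomials, however few output coordinates it has.

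**Strictly positive attributes.** The exponential cost comes from zeros and signs. On $(0,\infty)^d$, $2dM$ monomials suffice, as noted after Lemma 2. A preliminary injection into the open orthant avoids the cost. A ReLU, which produces exact zeros, gives no such guarantee.

## 4 Related Work

**Power sums.** Maron et al. [4] use all $\binom{M+d}{d}$ monomials of degree at most $M$. Reimers [5] and Lopatin and Reimers [8] give smaller separating families. Sauer [6] shows that the monomials with $\prod_i(\alpha_i+1)\le N$ interpolate on any $N$ points. Taking $N=2M$ gives the bound $O_d(M\log^{d-1}M)$, and an analogous bound holds for Fourier coefficients [7]. These constructions also work over $\mathbb C$. Our upper bounds use the order of $\mathbb R$.

**General transformations.** Without the restriction to monomials, $2dM+1$ coordinates suffice [9, 10]. For scalar-valued universal approximation, $d(M-1)$ are necessary [11]. These results do not determine the monomial width.

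**Techniques.** Lemma 2 adapts the dimension argument for separating invariants, as used in [9], to integer exponents. Lemma 3 follows the pattern of the Donoho-Stark uncertainty principle [13]. The proof of Theorem 4 uses the test-sequence method of Heintz and Schnorr [12]. The facts about small balanced charges in the proof of Theorem 3 are versions of known results on null designs and Latin bitrades [14, 15]. The characteristic classes in Lemma 5 come from work on regular and skew embeddings [16, 17]. We prove the forms that we need.

## 5 Widths at Benchmark Sizes

The table evaluates Theorem 3 at $d=32$, one of the hidden sizes in [1], with the maximum degrees reported there. The bounds concern injectivity on all nonnegative inputs, rather than on the particular dataset.

| Dataset | $M$ | $dM+1$ | Lower bound on $W_+$ | Upper bound on $W_+$ |
|---|---:|---:|---:|---:|
| MUTAG | 4 | 129 | 7,073 | 19,105 |
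| ENZYMES | 9 | 289 | 69,945 | 176,905 |
| PROTEINS | 25 | 801 | 792,385 | 2,074,881 |

## 6 Conclusion

For $M\ge2^d$, injective monomial aggregation has width linear in $M$ and exponential in $d$. The base is $7/4$ for real attributes and $3/2$ for nonnegative ones. We have not determined the leading constant for each fixed $d\ge2$, or the order of $W$ uniformly in the range $d>\log_2M$.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We use the following sums over $\tau\in\{0,1,2\}^d$:
$$\sum_\tau|\tau|2^{-|\tau|}=d(7/4)^{d-1},\qquad\sum_\tau|\tau|=d\,3^d.\tag{2}$$

**1. Each type needs its own monomials.**

Suppose that $f_A$ is injective. Fix $\tau\ne0$ and put $q=|\tau|$. A *block* is a charge $\nu_u=\nu_1\otimes\dots\otimes\nu_d$, where
$$\nu_i=\begin{cases}\delta_0,&\tau_i=0,\\ \delta_{a_i}-\delta_{-a_i},&\tau_i=1,\\ \delta_{a_i}+\delta_{-a_i}-\delta_{b_i}-\delta_{-b_i},&\tau_i=2.\end{cases}$$
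Here $u\in(0,\infty)^q$ lists the parameters $a_i,b_i$. A moment of $\nu_i$ vanishes unless its exponent has type $\tau_i$. Hence $m_\alpha(\nu_u)=0$ unless $\alpha$ has type $\tau$.

Let $h=\lfloor M/2^q\rfloor$. Choose open rectangles $U_1,\dots,U_h\subset(0,\infty)^q$ whose $hq$ side intervals are pairwise disjoint. For $u\in U_r$, the block $\nu_u$ has $2^q$ support points, takes values $\pm1$ on them, has total zero, and determines $u$. It also has the following property.

> **(S)** If $\nu_u(x)\ne0$, then both $r$ and the sign of $\nu_u(x)$ are determined by $x$.

Indeed, they can be read from the signs of the $x_i$ and the intervals containing the $|x_i|$.

For $\mathbf u\in U_1\times\dots\times U_h$, put $\mu_{\mathbf u}=\sum_r\nu_{u_r}$. If $\mathbf u\ne\mathbf u'$, then $\mu_{\mathbf u}-\mu_{\mathbf u'}$ is nonzero, has total zero, and has mass at most $2M$. By (S), its values lie in $\{0,\pm1\}$. It is therefore the difference of two distinct *sets* of size at most $M$. Some $\alpha\in A$ separates these sets, and it must belong to $A_\tau$.

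Thus $\mathbf u\mapsto(m_\alpha(\mu_{\mathbf u}))_{\alpha\in A_\tau}$ is continuous and injective on an open subset of $\mathbb R^{hq}$. Invariance of domain gives
$$|A_\tau|\ge|\tau|\,\lfloor M/2^{|\tau|}\rfloor.$$
Summing over $\tau$ and using (2) proves the lower bound.

**2. Choosing the exponents.**

The two lemmas in this step hold on both domains.

**Lemma 1.** Let $\tau\ne0$ be active for $\mu$, and let $T$ be its support. For $i\in T$, choose $\alpha_i$ independently and uniformly from a set of $L$ exponents of type $\tau_i$. Put $\alpha_i=0$ elsewhere. Then $\Pr[m_\alpha(\mu)=0]\le d\|\mu\|/L$.

*Proof.* A nontrivial sum $\sum_{r=1}^sc_ra_r^t$ with distinct positive bases has at most $s-1$ real zeros. This follows by dividing by one exponential and applying Rolle's theorem inductively.

The sum in (1) has a nonzero coefficient array and at most $\|\mu\|$ bases in each variable. We show by induction that any such sum in $k$ variables vanishes with probability at most $k\|\mu\|/L$. The case $k=0$ is clear. Group the terms by their base in the last variable. Some group has a nonzero coefficient array, so its sum in the other variables vanishes with probability at most $(k-1)\|\mu\|/L$. When it does not vanish, fewer than $\|\mu\|$ values of the last exponent are zeros of the full sum. ∎

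Let $p_i(\mu)$ be the number of distinct nonzero values of $|x_i|$ on the support of $\mu$. The number of real parameters, up to scaling the coordinates, is
$$p(\mu)=\sum_i\max\{p_i(\mu)-1,0\}.$$

**Lemma 2.** Given nonnegative integers $(n_\tau)_{\tau\ne0}$, there is a set $A$ of nonzero exponent vectors, with $|A_\tau|\le n_\tau$, such that every charge $\mu$ of mass at most $2M$ annihilated by $A$ satisfies
$$\sum_{\tau\ne0\text{ active for }\mu}n_\tau\le p(\mu).$$

*Proof.* Scaling the coordinates by positive constants preserves the active types, the value of $p$, and the vanishing of moments. We may therefore assume that the largest absolute value in each coordinate with $p_i>0$ is 1.

Define the *pattern* of $\mu$ by replacing the $r$-th smallest nonzero absolute value in each coordinate by $r$, keeping signs. A pattern is a charge of mass at most $2M$ on $\{-2M,\dots,2M\}^d$, so there are finitely many. The normalized charges with pattern $c$ are parametrized by the set $\Theta_c\subset\mathbb R^{p(c)}$ given by
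$$0<\theta_{i,1}<\dots<\theta_{i,p_i-1}<1.$$
They all have the same active types, and their moments are polynomials in $\theta$.

We choose exponent vectors one at a time, making $n_\tau$ choices of type $\tau$. Let $Z_c\subset\mathbb C^{p(c)}$ be the common zero set of the moments chosen so far. Let $g_c$ count the choices so far whose type is active for $c$. We maintain the following statement:

> Every irreducible component of $Z_c$ that meets $\Theta_c$ has dimension at most $p(c)-g_c$.

It holds initially. To make a choice of type $\tau$, consider all patterns $c$ for which $\tau$ is active. On each component of $Z_c$ that meets $\Theta_c$, select one point of $\Theta_c$. This gives finitely many charges for which $\tau$ is active. By Lemma 1 with $L$ large, some $\alpha$ of type $\tau$ has a nonzero moment on all of them. Choose this $\alpha$.

Every new component that meets $\Theta_c$ lies in an old component that meets $\Theta_c$. If $\tau$ is active for $c$, the inclusion is proper, because the selected point has been removed. The dimension then drops, and the statement is preserved.

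At the end, an annihilated charge with pattern $c$ gives a point of $Z_c\cap\Theta_c$. Hence $p(c)-g_c\ge0$. ∎

On $(0,\infty)^d$, the type $(1,\dots,1)$ is active for every nonzero charge, and $p(\mu)<2dM$ when $\|\mu\|\le2M$. Lemma 2 therefore gives the bound $2dM$ stated in Section 3.2.

**3. Counting parameters by active types.**

Put $K(\mu)=\sum_{\tau\text{ active for }\mu}2^{-|\tau|}$, including type $0$ if it is active.

**Lemma 3.** Every nonzero charge on $\mathbb R^d$, $d\ge0$, satisfies $\|\mu\|K(\mu)\ge1$.

*Proof.* Choose a support point $y$ with as many nonzero coordinates as possible, and let $S$ be the set of those coordinates. A support point that agrees with $y$ on $S$ must equal $y$. For $i\in S$, define
$$\phi_{i,0}=1,\qquad\phi_{i,1}=\operatorname{sgn}(y_i)\chi_{1,|y_i|},\qquad\phi_{i,2}=2\chi_{2,|y_i|}-1.$$
These functions are bounded by 1 in absolute value, and
$$\mathbf 1_{\{y_i\}}=\tfrac14\phi_{i,0}+\tfrac12\phi_{i,1}+\tfrac14\phi_{i,2}.$$
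For $i\in S$, let $\sigma_i$ independently equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Put $\sigma_i=0$ elsewhere. Then
$$\mu(y)=\mathbb E_\sigma\sum_x\mu(x)\prod_{i\in S}\phi_{i,\sigma_i}(x_i).$$

The inner sum has absolute value at most $\|\mu\|$. Expanding the factors $\phi_{i,2}$ writes it as a linear combination of values of $\mu^\tau$, where $\tau$ is obtained from $\sigma$ by changing some entries 2 to 0. It vanishes unless one of these types is active.

A fixed $\tau$ can be obtained in this way with probability at most $2^{-|\tau|}$, since $\sigma_i=\tau_i$ is required wherever $\tau_i\ne0$. A union bound gives $1\le|\mu(y)|\le\|\mu\|K(\mu)$. ∎

**Lemma 4.** Every charge on $\mathbb R^d$ satisfies, for each $i$,
$$p_i(\mu)\le\|\mu\|\sum_{\tau\text{ active for }\mu}\tau_i\,2^{-|\tau|}.$$

*Proof.* Take $i=1$, and let $\mu_t$ be the slice at $x_1=t$. For $s=1,2$, let $K_s$ be the sum of $2^{-|\sigma|}$ over all $\sigma$ for which $(s,\sigma)$ is active. The right side of the claim equals $\|\mu\|(K_1+K_2)/2$. For $a>0$, the definition of $\mu^\tau$ gives
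$$K(\mu_a-\mu_{-a})\le K_1,\qquad K(\mu_a+\mu_{-a})\le K_2.$$

Suppose that $c_a=\|\mu_a\|+\|\mu_{-a}\|$ is positive. We apply Lemma 3 in three cases.

- If $\mu_a-\mu_{-a}$ and $\mu_a+\mu_{-a}$ are both nonzero, each has mass at most $c_a$. Thus $c_aK_1\ge1$ and $c_aK_2\ge1$.
- If $\mu_{-a}=-\mu_a$, then $K(\mu_a)\le K_1$ and $\|\mu_a\|=c_a/2$. Thus $c_aK_1\ge2$.
- If $\mu_{-a}=\mu_a$, the same argument gives $c_aK_2\ge2$.

In every case $c_a(K_1+K_2)/2\ge1$. Sum over the $p_1(\mu)$ values of $a$ and use $\sum_ac_a\le\|\mu\|$. ∎

Now apply Lemma 2 with $n_\tau=\lceil2M|\tau|2^{-|\tau|}\rceil$, and add $0$ to $A$. By (2),
$$|A|\le2dM(7/4)^{d-1}+3^d.$$
Suppose that $A$ annihilates a nonzero charge $\mu$ of mass at most $2M$. Its total is zero, so its support contains a point other than the origin. Hence some $p_i(\mu)$ is positive, and Lemma 4 gives
$$p(\mu)<\sum_ip_i(\mu)\le\sum_{\tau\ne0\text{ active for }\mu}n_\tau.$$
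This contradicts Lemma 2. ∎

### A.2 Proof of Theorem 2

We allow the blocks of A.1 to exchange positions, and replace invariance of domain by the following obstruction.

**Lemma 5.** Let $e\ge2$ and $n$ be powers of two. Let $C_n$ be the manifold of $n$-element subsets of $\mathbb R^{e+1}$. If there is a continuous injection $(C_n)^h\to\mathbb R^N$, then $N\ge he(2n-1)$.

*Proof.* We use cohomology modulo 2. Write $w$ for the total Stiefel-Whitney class and $\bar w=w^{-1}$. For a space or vector bundle $B$, put
$$\Gamma B=(S^{e-1}\times B\times B)\big/\big((v,b,b')\sim(-v,b',b)\big).$$
Let $B_0$ be a point and $B_{t+1}=\Gamma B_t$. Then $B_t$ is a closed connected manifold of dimension $m_t=(e-1)(2^t-1)$.

Map $B_t$ into $C_{2^t}$ recursively, starting from $\{0\}$. If $b,b'$ map to $S,S'$, send $[v,b,b']$ to $(v+\epsilon S)\cup(-v+\epsilon S')$, with $\epsilon>0$ sufficiently small. Let $\eta_t$ be the pullback of the tangent bundle. A tangent vector assigns a vector of $\mathbb R^{e+1}$ to each point of the set. Hence $\eta_t$ has rank $(e+1)2^t$, and $\eta_{t+1}\cong\Gamma\eta_t$.

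We claim that $\bar w_{m_t}(\eta_t)\ne0$. This is clear for $t=0$. Since $\dim B_t=m_t$, there is a bundle $\zeta$ of rank $m_t$ such that $\eta_t\oplus\zeta$ is trivial. The rank of this sum is
$$R=(e+1)2^t+m_t=e(2^{t+1}-1)+1.$$
Applying $\Gamma$ gives $\eta_{t+1}\oplus\Gamma\zeta\cong(\mathbb R\oplus\Lambda)^{\oplus R}$, where $\Lambda$ is pulled back from the tautological line bundle on $\mathbb{RP}^{e-1}$. Put $\gamma=w_1(\Lambda)$. We have $\gamma^e=0$, $(1+\gamma)^e=1$ and $R\equiv1\pmod e$. Therefore
$$\bar w(\eta_{t+1})=w(\Gamma\zeta)(1+\gamma)^{-R}=w(\Gamma\zeta)(1+\gamma+\dots+\gamma^{e-1}).$$
Since $\Gamma\zeta$ has rank $2m_t$, the term of degree $m_{t+1}$ is $w_{2m_t}(\Gamma\zeta)\gamma^{e-1}$. The class $\gamma^{e-1}$ is Poincaré dual to a fiber $B_t\times B_t$. On that fiber, $w_{2m_t}(\Gamma\zeta)$ restricts to $\bar w_{m_t}(\eta_t)\times\bar w_{m_t}(\eta_t)\ne0$. This proves the claim.

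Let $n=2^t$. Let $\eta$ be the product of $h$ copies of $\eta_t$ over $(B_t)^h$, and let $r=h(e+1)n$ be its rank. Then $\bar w_{hm_t}(\eta)\ne0$. Moving the points by a sufficiently short nonzero vector $v\in\eta$, or by $-v$, gives distinct elements of $(C_n)^h$. Subtracting their images gives a fiberwise odd map from the sphere bundle of $\eta$ to $\mathbb R^N\setminus\{0\}$.

Thus the sum of $N$ copies of the tautological line bundle on the projective bundle $P(\eta)$ has a nowhere-zero section. If $z$ is the first Stiefel-Whitney class of that line bundle, then $z^N=0$. By the projective bundle formula, the pushforward of $z^{r-1+i}$ is $\bar w_i(\eta)$. Taking $i=hm_t$ gives $N\ge r+hm_t\ge he(2n-1)$. ∎

Suppose that $f_A$ is injective on multisets. Fix $e,n$ as in Lemma 5 and a type $\tau$ with $q=|\tau|\ge e+2n$. Put $h=\lfloor M/(n2^q)\rfloor$, and choose rectangles $U_1,\dots,U_h$ as in A.1.

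Let $V\subset\mathbb R^q$ consist of the vectors $(g(1),\dots,g(q))$, where $g$ is a polynomial of degree at most $e$. In each $U_r$, choose an open ball $D_r$ of a translate of $V$, so that $D_r\cong\mathbb R^{e+1}$. Distinct points of $D_r$ differ in at least $q-e\ge2n$ parameters. Each attribute coordinate carries at most two parameters, so these differences involve at least $n$ attribute coordinates.

To a tuple of $n$-element sets $S_r\subset D_r$, assign the charge $\sum_r\sum_{u\in S_r}\nu_u$. This assignment is injective. To see this, suppose that $u\in S_r\setminus S'_r$. For each $u'\in S'_r$, choose a parameter in which $u$ and $u'$ differ, using a new attribute coordinate each time. Take a support point $x$ of $\nu_u$ whose entries in these coordinates are the chosen parameters of $u$. The side intervals are disjoint, so $\nu_{u'}(x)=0$ for every $u'\in S'_r$. By (S), the first charge is nonzero at $x$ and the second is zero there.

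These charges have total zero and mass at most $M$. As in A.1, their moments in $A_\tau$ define a continuous injection of $(C_n)^h$. Lemma 5 gives
$$|A_\tau|\ge e(2n-1)\lfloor M/(n2^{|\tau|})\rfloor.$$
Summing over types yields
$$\liminf_{M\to\infty}\frac{W(d,M)}M\ge\Big(2-\frac1n\Big)e\,(7/4)^d\,\Pr\big[|\tau|\ge e+2n\big],$$
where the $\tau_i$ independently equal $0,1,2$ with probabilities $\frac47,\frac27,\frac17$. The variable $|\tau|$ has mean $4d/7$ and variance at most $d$.

Fix $n$, take $d=\lceil\frac74(e+e^{2/3})\rceil$, and let $e\to\infty$ through powers of two. By Chebyshev's inequality the probability tends to 1, while $\frac74e/d\to1$. The quantity in Theorem 2 is therefore at least $2-1/n$ for every power of two $n$. By Theorem 1, it is at most 2. ∎

### A.3 Proof of Theorem 3

We identify each type with its support $T$. We have $2^{\ell-1}\le M<2^\ell$, and $j$ is the largest integer with $2^\ell-2^{\ell-j}\le M$.

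**1. Lower bound.**

For $1\le|T|=k<\ell$, repeat step 1 of A.1 with the factor $\delta_{a_i}-\delta_{b_i}$ for $i\in T$ and $\delta_0$ elsewhere. A block now has mass $2^k$ and $2k$ parameters. Hence $|A_T|\ge2k\lfloor M/2^k\rfloor$.

For $|T|=\ell$, choose $J\subset T$ of size $j$. For $a\in(0,\infty)^J$, put
$$\nu_a=\bigotimes_{i\in J}(\delta_{a_i}-\delta_0)\otimes\bigotimes_{i\in T\setminus J}(\delta_1-\delta_0)\otimes\bigotimes_{i\notin T}\delta_0.$$
Only moments of type $T$ can be nonzero. Any two of these charges agree at their $2^{\ell-j}$ support points with $x_J=0$. Thus, for $a\ne a'$, the nonzero charge $\nu_a-\nu_{a'}$ has total zero and mass at most $2(2^\ell-2^{\ell-j})\le2M$. Its values lie in $\{0,\pm1\}$, because the sign of $\nu_a$ at a support point depends only on which coordinates vanish.

The moments in $A_T$ are therefore injective in $a$, and invariance of domain gives $|A_T|\ge j$. Summing over $T$ and counting the constant monomial proves the lower bound.

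**2. Balanced charges.**

Call a charge in $k$ variables *balanced* if it sums to zero on every line parallel to an axis. Its slices are balanced. If it is nonzero, it has at least two nonzero slices in each direction. Induction now gives three facts about a nonzero balanced charge $\lambda$ on $[0,\infty)^k$:

- Its mass is at least $2^k$.
- It has at most $\|\lambda\|/2^{k-1}$ nonzero slices in each direction.
- Its support contains a point with all coordinates positive.

A *box* is a charge $\pm\bigotimes_i(\delta_{a_i}-\delta_{b_i})$ with $a_i\ne b_i$. In zero variables, a box is $\pm1$. A balanced charge with exactly two nonzero slices in each direction is an integer multiple of a box. Consequently, a nonzero balanced charge of mass less than $\frac32\cdot2^k$ is a box.

Suppose next that $k\ge1$ and $0<\|\lambda\|<2^{k+1}$. If $\lambda$ is not a box, it has exactly three nonzero slices in some direction. Write them as $\lambda_1,\lambda_2,\lambda_3$, in order of increasing mass, at positions $t_1,t_2,t_3$. Each has mass at least $2^{k-1}$, so the first two have mass less than $\frac32\cdot2^{k-1}$ and are boxes. The three slices sum to zero, which gives
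$$\lambda=(\delta_{t_1}-\delta_{t_3})\otimes\lambda_1+(\delta_{t_2}-\delta_{t_3})\otimes\lambda_2.$$
Thus $\lambda$ is a box or a sum of two boxes.

**3. Upper bound.**

Apply Lemma 2 with
$$n_T=\begin{cases}k\lfloor4M/2^k\rfloor,&1\le|T|=k<\ell,\\2j+1,&|T|=\ell,\\0,&|T|>\ell,\end{cases}$$
and add the constant monomial. Suppose that $A$ annihilates a nonzero charge $\mu$ of mass at most $2M$.

Push $\mu$ forward by setting the coordinates outside a set $T$ to zero. Each moment is either preserved or becomes zero, and the mass does not increase. Choose $T$ minimal such that the resulting charge $\lambda$ is nonzero. The total is zero, so $T\ne\emptyset$. By minimality, $\lambda$ is balanced in its $k=|T|$ variables. Step 2 shows that $k\le\ell$ and that $T$ is active for $\lambda$.

If $k<\ell$, the bound on slices gives $p(\lambda)<k\lfloor4M/2^k\rfloor=n_T$. This contradicts Lemma 2.

If $k=\ell$, then $\|\lambda\|<2^{\ell+1}$, so $\lambda$ is a box or a sum of two boxes. In the first case put $H=\emptyset$. In the second, let $H$ be the set of coordinates in which the endpoint pairs of the two boxes differ. The boxes share a vertex, since otherwise the mass would be $2^{\ell+1}$. They therefore share exactly one endpoint in each coordinate of $H$, and exactly $2^{\ell-|H|}$ vertices. Hence
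$$2M\ge\|\lambda\|\ge2\big(2^\ell-2^{\ell-|H|}\big),$$
which gives $|H|\le j$.

In each coordinate of $T\setminus H$, the charge $\lambda$ has a tensor factor $\delta_a-\delta_b$ with $a\ne b$. The moments of this factor vanish exactly at exponent zero. Replace each such factor by $\delta_1-\delta_0$. The new charge $\lambda'$ is still nonzero, balanced and annihilated by $A$, and it has the same mass. Each coordinate in $H$ takes at most three values, so
$$p(\lambda')\le2|H|\le2j<n_T.$$
This again contradicts Lemma 2.

Finally, $\lfloor4y\rfloor\le8\lfloor y\rfloor$ for $y\ge1$, and $2j+1\le4j$. These inequalities give the factor 4. ∎

### A.4 Proof of Theorem 4

Put $P=2dM$, $Q=4dM$, $n=\lceil10dM/\varepsilon\rceil$ and $\rho=2dM/L\le\frac12$. For $Z=(x^1,\dots,x^M,y^1,\dots,y^M)\in\mathbb C^P$, let
$$F_\alpha(Z)=\sum_{s=1}^M(x^s)^\alpha-\sum_{s=1}^M(y^s)^\alpha.$$
Every sampled $F_\alpha$ has degree at most $D=2dL$.

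Fix $\tau\ne0$, with samples $\alpha^1,\dots,\alpha^n$. Call $Z$ *active* if it is real and $\tau$ is active for the charge $\sum_s(\delta_{x^s}-\delta_{y^s})$. We bound the probability that all $F_{\alpha^r}$ vanish at some active $Z$.

Given such a $Z$, start with $V=\mathbb C^P$ and $I=\emptyset$, and inspect $r=1,\dots,n$ in order. Whenever $F_{\alpha^r}$ is not identically zero on $V$, add $r$ to $I$ and replace $V$ by an irreducible component of $V\cap\{F_{\alpha^r}=0\}$ containing $Z$. Each replacement lowers the dimension, so $|I|\le P$. All $n$ polynomials vanish on the final $V$.

Now fix $I$ and condition on the samples indexed by $I$. By Bézout's inequality, these successive cuts can produce at most $D^{|I|}$ varieties. On each one that contains an active point, fix such a point. The other samples are independent of these choices. By Lemma 1, the probability that they all vanish at a given fixed point is at most $\rho^{n-|I|}$.

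A union bound over $I$ and over the varieties bounds the probability by
$$2^nD^P\rho^{n-P}=(2\rho)^n(L^2/M)^P\le Q^{-\varepsilon n+4P}\le Q^{-2dM}.$$
Here we used $2\rho\le Q^{-\varepsilon}$ and $L\le Q^2$. There are fewer than $3^d\le Q^{dM}$ nonzero types. With probability at least $1-Q^{-dM}$, no type therefore has an active common zero.

On this event, suppose that $f_A(X)=f_A(Y)$ with $X\ne Y$. The constant monomial gives $|X|=|Y|$. Pad both multisets with copies of the origin to obtain a real point $Z$. Its charge is nonzero and has total zero, so by Lemma 3 some nonzero type is active for it. Then $Z$ is an active common zero for that type, a contradiction. ∎
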